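# Equality-constrained ℓ₁-minimization with light-tailed Weibull matrices: the role of the dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\mathbf f=B\mathbf x$ with almost $s$-sparse coefficients $\mathbf x\in\mathbb R^N$ is to be recovered from $\mathbf y=A\mathbf f+\mathbf e\in\mathbb R^m$ by minimizing $\|\mathbf z\|_1$ subject to $AB\mathbf z=\mathbf y$. For $B=\mathrm{Id}$, Weibull matrices $A$ with exponent $1\le r\le2$ are known to give $\ell_p$-error bounds, $1\le p\le2$, in terms of $\|\mathbf e\|_2$. For $r>2$, and in particular for Rademacher matrices, this family of bounds loses a logarithmic factor. We determine how the loss depends on $B$. We assume that $N/m$ is large, that $m\ge\ln^3N$, that $s$ is at most a small multiple of $m/\ln(eN/m)$, and that $B$ has unit columns and the restricted isometry property of order a large multiple of $m/\ln(eN/m)$. For $2\le r\le\infty$, with high probability, a weighted sum of the $\ell_1$- and $\ell_2$-errors is then equivalent to an explicit deterministic norm of $\mathbf e$, for all $s$-sparse $\mathbf x$ and all $\mathbf e$. For fixed $r>2$, the loss stays bounded exactly when enough atoms are spread over about $\ln(N/m)$ coordinates. This holds for the cosine, Walsh and Haar bases, and for every dictionary as above with redundancy at least two. In these dictionaries, all symmetric subgaussian ensembles obey the bounds known for Gaussian matrices.

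## 1 Background and Main Results

Let $B\in\mathbb R^{n\times N}$ be a dictionary with atoms $\mathbf b_1,\dots,\mathbf b_N$, and let a signal $\mathbf f=B\mathbf x$ be observed through $\mathbf y=A\mathbf f+\mathbf e$, where $A\in\mathbb R^{m\times n}$. When nothing is known about the size of $\mathbf e$, one may estimate $\mathbf x$ by any minimizer
$$\Delta_1(\mathbf y)\in\operatorname*{argmin}_{\mathbf z\in\mathbb R^N}\|\mathbf z\|_1\quad\text{subject to }AB\mathbf z=\mathbf y .$$
Write $\sigma_s(\mathbf x)_p$ for the $\ell_p$-distance from $\mathbf x$ to the $s$-sparse vectors, and set
$$L:=\ln(eN/m),\qquad s_*:=m/L .$$
The desired guarantee is that, for all $\mathbf x$ and $\mathbf e$,
$$\|\mathbf x-\Delta_1(AB\mathbf x+\mathbf e)\|_p\le\frac{C}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s_*^{1/p-1/2}\,\|\mathbf e\|_2,\qquad1\le p\le2.\tag{1}$$

For $B=\mathrm{Id}$ and $s\le c\,s_*$, guarantees of this type with constant $C$ and $D$ are due to Wojtaszczyk [18] for Gaussian matrices. Foucart [5] proved (1) for Weibull matrices with exponent $1\le r\le2$. These are the matrices $A=X/\sqrt m$ where the entries of $X$ are independent copies of a symmetric variable $\xi$ with
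$$\Pr(|\xi|\ge t)=\exp\big(-(\sqrt{\Gamma(1+2/r)}\,t)^r\big),\qquad t\ge0 .$$
The value $r=\infty$ stands for random signs. Some restriction on $r$ is unavoidable. If $r=\infty$, every preimage of a coordinate vector has $\ell_1$-norm at least $\sqrt m$, so (1) forces $D\ge\sqrt L$. Accordingly, the results for Rademacher and general subgaussian matrices replace $\|\mathbf e\|_2$ by $\max\{\|\mathbf e\|_2,\sqrt L\|\mathbf e\|_\infty\}$, see [4] and [6, Theorem 11.10].

This obstruction uses the canonical basis, whereas the guarantees for subgaussian matrices with a *known* noise level are the same in every orthonormal basis. We therefore ask the following question, which we have not found in the literature.

*Is the loss for $r>2$ caused by the matrix or by the basis? For a given dictionary, what is the best constant $D$ in (1)?*

The closest earlier results are the inclusions for random polytopes in [14], [10] and [8]. They cover very general distributions, but they need independent columns. They therefore apply to families of disjointly supported atoms, such as one level of the Haar basis, but not to the cosine basis or to a general dictionary. Matrices with independent rows are treated in [2] with a logarithmic loss, and matrices with the restricted isometry property are studied in [19]. The dictionary results of [16], [5] and [1] assume a known bound on the noise. We use the synthesis model of [16, 1], which agrees with the analysis model of [5] for orthonormal bases.

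Our standing hypothesis involves two large constants $c_1$ and $c_2$.

**(H)** *We have $N\ge c_2m$ and $m\ge\ln^3N$. The atoms have unit $\ell_2$-norm, and, with $k:=\lceil c_1s_*\rceil$,*
$$\tfrac12\|\mathbf z\|_2^2\le\|B\mathbf z\|_2^2\le\tfrac32\|\mathbf z\|_2^2\qquad\text{for all }k\text{-sparse }\mathbf z\in\mathbb R^N.$$

Every orthonormal basis meets the conditions on $B$. The answer is expressed through the Gluskin–Kwapień norms
$$\|\mathbf b\|_{(\lambda)}:=\max\{\langle\mathbf b,\mathbf g\rangle:\ \|\mathbf g\|_2\le\lambda^{1/2},\ \|\mathbf g\|_r\le\lambda^{1/r}\},\qquad\lambda\ge1,\quad2\le r\le\infty .$$
We set
$$\gamma_r(B):=\max\big\{t:\ \text{for some integer }\lambda\ge2,\text{ at least }ke^\lambda\text{ atoms satisfy }\|\mathbf b_j\|_{(\lambda)}\ge t\big\}.$$
For $\mathbf u\in\mathbb R^m$, let $\mathbf u\otimes B$ be the dictionary with atoms $\mathbf u\otimes\mathbf b_j\in\mathbb R^{mn}$. The *noise norm* of $B$ is
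$$\|\mathbf e\|_{B,r}:=\sqrt L\,\sup\{\langle\mathbf e,\mathbf u\rangle:\ \gamma_r(\mathbf u\otimes B)\le1\}.$$
We shall see that
$$\frac1{\sqrt2}\|\mathbf e\|_2\le\|\mathbf e\|_{B,r}\le\frac{\sqrt L}{\gamma_r(B)}\|\mathbf e\|_2,\tag{2}$$
with equality on the right when $\mathbf e$ has a single nonzero entry.

**Theorem 1.** There are absolute constants $c_1,c_2,c_3,c,C>0$ with the following property. Assume (H), and let $A$ be a Weibull matrix with exponent $2\le r\le\infty$. With probability at least $1-e^{-s_*}$, for all $\mathbf x\in\mathbb R^N$, $\mathbf e\in\mathbb R^m$ and $1\le s\le c_3s_*$, the error $\mathbf v:=\Delta_1(AB\mathbf x+\mathbf e)-\mathbf x$ satisfies
$$\|\mathbf v\|_p\le\frac C{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+C\,s_*^{1/p-1/2}\,\|\mathbf e\|_{B,r},\qquad1\le p\le2,\tag{3}$$
$$\|\mathbf v\|_2+\frac{\|\mathbf v\|_1}{\sqrt{s_*}}\ge c\,\|\mathbf e\|_{B,r}.\tag{4}$$
On this event, the smallest admissible constant in (1) satisfies, up to absolute factors,
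$$D\asymp\frac{\sqrt L}{\gamma_r(B)} .$$

For $s$-sparse $\mathbf x$, the left side of (4) is thus equivalent to $\|\mathbf e\|_{B,r}$. The optimality concerns the cases $p=1$ and $p=2$ taken together. No lower bound is claimed for $p=2$ alone.

As an illustration, let $B$ be block diagonal with orthonormal Hadamard blocks of size $q$. Then
$$\|\mathbf e\|_{B,r}\asymp\max\big\{\|\mathbf e\|_2,\ (L/q)^{1/2-1/r}\|\mathbf e\|_r\big\}.\tag{5}$$
The case $q=1$, $r=\infty$ is the norm of [4], and the loss disappears once $q\ge L$.

The second theorem describes all dictionaries without loss. For $0<\theta\le1$, call $B$ **$\theta$-spread** if at least $s_*(N/m)^\theta$ atoms satisfy
$$\sigma_{\lfloor\theta L\rfloor}(\mathbf b_j)_2\ge\theta .$$
Call $A=X/\sqrt m$ **$\kappa$-subgaussian** if the entries of $X$ are independent copies of a symmetric variable $\xi$ with $\mathbb E\xi^2=1$ and $\mathbb Ee^{t\xi}\le e^{\kappa^2t^2/2}$ for all $t$. Weibull matrices with $r\ge2$ are $\kappa$-subgaussian for an absolute $\kappa$.

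**Theorem 2.** (a) Let $A$ be $\kappa$-subgaussian, assume (H), and let $B$ be $\theta$-spread. With probability at least $1-e^{-s_*}$, the bounds (1) hold for all $\mathbf x$, $\mathbf e$ and $1\le s\le c_3s_*$, with $D=C\theta^{-3/2}$. Here $c_1,c_2,c_3,C$ depend only on $\kappa$.

(b) Conversely, let $2<r\le\infty$. If (1) holds with a constant $D$ for a matrix in the event of Theorem 1, then $B$ is $\theta$-spread for some $\theta>0$ depending only on $D$ and $r$.

**Corollary 3.** Under (H), the following dictionaries are $\frac14$-spread:

(i) every dictionary with $N\ge2n$;

(ii) the discrete cosine, Walsh–Hadamard and Haar bases.

For these dictionaries, Theorem 2(a) gives (1) with constants depending only on $\kappa$.

Under (H), redundancy alone is therefore enough to remove the loss for Rademacher matrices.

Section 2 introduces the two properties of $AB$ behind these statements. Section 3 proves Theorem 1, with a deterministic step, then auxiliary lemmas, then the probabilistic step. Section 4 proves Theorem 2 and Corollary 3.

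## 2 Two Governing Properties

Throughout, $\Phi:=AB=XB/\sqrt m$. The constant $c_1\ge25$ will be fixed first. We then take $c_2$ so large that $L$ exceeds any prescribed constant and that $\lambda_*:=\lfloor\ln(N/k)\rfloor$ is at least $L/2$. Thus (H) gives
$$2\le L/2\le\lambda_*\le2L,\qquad s_*\ge L\ln m,\qquad k>24L.\tag{6}$$
The constants in Subsection 3.2 rely on (6) but do not otherwise depend on $c_1$ or $c_2$.

The first property is a form of the robust null space property, compare [5, Lemma 6].

**Definition 4.** The matrix $\Phi$ has the *robust null space property* with constant $C_1\ge1$ if
$$\|\mathbf z\|_2\le2\|\Phi\mathbf z\|_2+\frac{C_1}{\sqrt{s_*}}\|\mathbf z\|_1\qquad\text{for all }\mathbf z\in\mathbb R^N.\tag{7}$$

To motivate the second one, take $\mathbf x=0$ and $p=1$ in (3). This yields the $\ell_1$-quotient property relative to the noise norm, whose dual form is a lower bound on $\|\Phi^*\mathbf u\|_\infty$. Such a bound cannot be reversed, because $\|\Phi^*\mathbf u\|_\infty$ is exceptionally large when $\mathbf u$ is a column of $\Phi$. We therefore average over the $k$ largest entries, and use the seminorm
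$$\nu(\mathbf g):=\frac1{\sqrt k}\max_{\operatorname{card}(S)=k}\|(B^*\mathbf g)_S\|_2,\qquad\mathbf g\in\mathbb R^n .$$
By (H), it satisfies
$$\nu(\mathbf g)\le\|B^*\mathbf g\|_\infty,\qquad\nu(\mathbf g)\le\sqrt{3/(2k)}\,\|\mathbf g\|_2.\tag{8}$$

**Definition 5.** The matrix $\Phi$ has the *lower quotient property* with constant $C_2$ if
$$\gamma_r(\mathbf u\otimes B)\le C_2\,\nu(X^*\mathbf u)\qquad\text{for all }\mathbf u\in\mathbb R^m.\tag{9}$$
It has the *two-sided quotient property* if, in addition,
$$\nu(X^*\mathbf u)\le C_2\,\gamma_r(\mathbf u\otimes B)\qquad\text{for all }\mathbf u\in\mathbb R^m.\tag{10}$$

## 3 The Noise Norm of a Dictionary

### 3.1 Sufficiency of the Two Properties

The first half of the next statement follows the argument of [18] and [5, Theorem 11]. It uses the elementary bounds (2), which are proved after Lemma 7.

**Proposition 6.** Properties (7) and (9) imply (3) for $s\le s_*/(16C_1^2)$, with $C$ depending only on $C_1$ and $C_2$. If (10) also holds, then so does (4), with $c$ depending only on $C_2$ and $c_1$.

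*Proof.* By (8), (9) and duality, $\Phi$ is surjective and
$$Q:=\min\{\|\mathbf z\|_1:\Phi\mathbf z=\mathbf e\}=\max\{\langle\mathbf e,\mathbf u\rangle:\|\Phi^*\mathbf u\|_\infty\le1\}\le C_2\sqrt{s_*}\,\|\mathbf e\|_{B,r}.$$
We have $\Phi\mathbf v=\mathbf e$, and minimality gives $\|\mathbf x+\mathbf v\|_1\le\|\mathbf x\|_1+Q$. If $S$ indexes $s$ largest absolute entries of $\mathbf x$, it follows that $\|\mathbf v_{\overline S}\|_1\le\|\mathbf v_S\|_1+2\sigma_s(\mathbf x)_1+Q$. Hence, by (7),
$$\|\mathbf v\|_1\le2\sqrt s\|\mathbf v\|_2+2\sigma_s(\mathbf x)_1+Q\le4\sqrt s\|\mathbf e\|_2+\tfrac12\|\mathbf v\|_1+2\sigma_s(\mathbf x)_1+Q .$$
Rearranging, and using (2) and (7) again, we find
$$\max\Big\{\|\mathbf v\|_2,\frac{\|\mathbf v\|_1}{\sqrt{s_*}}\Big\}\le C\Big(\frac{\sigma_s(\mathbf x)_1}{\sqrt{s_*}}+\|\mathbf e\|_{B,r}\Big).$$
Hölder's inequality and $s\le s_*$ yield (3).

For (4), split $B^*X^*\mathbf u$ into its $k$ largest absolute entries and the rest. The first part has $\ell_2$-norm $\sqrt k\,\nu(X^*\mathbf u)$, and the second has $\ell_\infty$-norm at most $\nu(X^*\mathbf u)$. Therefore
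$$\langle\mathbf e,\mathbf u\rangle=\frac{\langle\mathbf v,B^*X^*\mathbf u\rangle}{\sqrt m}\le\frac{\sqrt k\|\mathbf v\|_2+\|\mathbf v\|_1}{\sqrt m}\,\nu(X^*\mathbf u).$$
With (10) and $k\le2c_1s_*$, this gives $\|\mathbf e\|_{B,r}\le C_2\big(\sqrt{2c_1}\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt{s_*}\big)$. $\square$

### 3.2 Auxiliary Lemmas

We start with elementary facts. The assumption $r\ge2$ enters through the inequality $\|\cdot\|_r\le\|\cdot\|_2$.

**Lemma 7.** Let $\lambda\ge1$.

(a) $\|\mathbf b\|_2\le\|\mathbf b\|_{(\lambda)}\le\sqrt\lambda\|\mathbf b\|_2$ and $\|\mathbf b\|_{(2\lambda)}\le\sqrt2\|\mathbf b\|_{(\lambda)}$.

(b) $\|\mathbf b\|_{(\lambda)}\ge\sqrt\lambda\,\sigma_q(\mathbf b)_2$ for every integer $q\ge\lambda-1$.

(c) $\|\mathbf u\otimes\mathbf b\|_{(\lambda)}\ge\max\{\|\mathbf u\|_2\|\mathbf b\|_{(\lambda)},\ \|\mathbf u\|_{(\lambda)}\|\mathbf b\|_2\}$.

*Proof.* Call $\mathbf g$ admissible if it meets the two constraints in the definition of $\|\cdot\|_{(\lambda)}$.

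(a) The vector $\mathbf b/\|\mathbf b\|_2$ is admissible, and the upper bound is the Cauchy–Schwarz inequality. If $\mathbf g$ is admissible for $2\lambda$, then $\mathbf g/\sqrt2$ is admissible for $\lambda$.

(b) Assume $\sigma_q(\mathbf b)_2>0$. Let $\mathbf w$ be obtained by clipping the entries of $\mathbf b$ at its $(q+1)$st largest modulus. Then $\|\mathbf w\|_\infty\le\|\mathbf w\|_2/\sqrt{q+1}$. The vector $\mathbf g:=\sqrt\lambda\,\mathbf w/\|\mathbf w\|_2$ has $\|\mathbf g\|_\infty\le1$ and $\|\mathbf g\|_2^2=\lambda$, so it is admissible. Moreover, $\langle\mathbf b,\mathbf g\rangle\ge\sqrt\lambda\|\mathbf w\|_2\ge\sqrt\lambda\,\sigma_q(\mathbf b)_2$.

(c) The tensor product of an admissible vector with an $\ell_2$-unit vector is admissible. $\square$

Only integers $\lambda\le\lambda_*$ can occur in the definition of $\gamma_r$, and $N\ge ke^{\lambda_*}$. Lemma 7 therefore gives $\gamma_r(B)\ge1$ and
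$$\max\big\{\gamma_r(B)\|\mathbf u\|_2,\ \sqrt{L/2}\,\sigma_{\lambda_*}(\mathbf u)_2\big\}\le\gamma_r(\mathbf u\otimes B)\le\sqrt{2L}\,\|\mathbf u\|_2.\tag{11}$$
This proves (2). The equality case follows because $\gamma_r(\mathbf u\otimes B)=\gamma_r(B)$ when $\mathbf u$ is a coordinate vector.

We use two published results on a vector $\boldsymbol\xi$ of independent Weibull variables of variance one. The constants are uniform in $2\le r\le\infty$.

- **Moment estimate** ([7], and [9] for $r=\infty$). For $\lambda\ge2$,
$$c\|\mathbf b\|_{(\lambda)}\le\big(\mathbb E|\langle\mathbf b,\boldsymbol\xi\rangle|^\lambda\big)^{1/\lambda}\le C\|\mathbf b\|_{(\lambda)}.\tag{12}$$
- **Sudakov minoration** ([11], [17] for $r=\infty$; see also [12]). Let $\lambda\ge2$, and let $T$ be a finite set of at least $e^\lambda$ vectors such that $(\mathbb E|\langle\mathbf b-\mathbf b',\boldsymbol\xi\rangle|^\lambda)^{1/\lambda}\ge t$ for all distinct $\mathbf b,\mathbf b'\in T$. Then
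$$\mathbb E\max_{\mathbf b\in T}|\langle\mathbf b,\boldsymbol\xi\rangle|\ge c\,t.\tag{13}$$

The next lemma shows that the mean of $\nu(X^*\mathbf u)$ can be computed atom by atom, although the variables $\langle\mathbf b_j,X^*\mathbf u\rangle$ are dependent.

**Lemma 8.** For a Weibull matrix with $2\le r\le\infty$ and every $\mathbf u\in\mathbb R^m$,
$$c\,\gamma_r(\mathbf u\otimes B)\le\mathbb E\,\nu(X^*\mathbf u)\le C\,\gamma_r(\mathbf u\otimes B),$$
where $c,C>0$ are absolute.

*Proof.* We may assume $\|\mathbf u\|_2=1$. Then $\mathbf u\otimes B$ has the same Gram matrix as $B$, and $\langle\mathbf b_j,X^*\mathbf u\rangle=\langle\mathbf u\otimes\mathbf b_j,X\rangle$. It is thus enough to prove that $\mathbb E\nu(\boldsymbol\xi)\asymp\gamma_r(B)$ for every dictionary satisfying (H). Put $t:=\gamma_r(B)\ge1$ and $Z_j:=\langle\mathbf b_j,\boldsymbol\xi\rangle$.

*Upper bound.* Let $\lambda_j$ be the largest integer $\lambda\in[2,\lambda_*]$ with $\|\mathbf b_j\|_{(\lambda)}\le2t$. It exists because $\|\mathbf b_j\|_{(2)}\le\sqrt2$. For each $\lambda$, fewer than $ke^{\lambda+1}$ indices have $\lambda_j=\lambda$. This follows from the definition of $t$ if $\lambda<\lambda_*$, and from $N<ke^{\lambda_*+1}$ if $\lambda=\lambda_*$.

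By (12), we have $\mathbb E|Z_j|^{\lambda_j}\le\tau^{\lambda_j}$ with $\tau:=2Ct$. Hence $\mathbb E\big[Z_j^2\,1_{\{|Z_j|>e^2\tau\}}\big]\le\tau^2e^{4-2\lambda_j}$, and
$$\mathbb E\,\nu(\boldsymbol\xi)^2\le e^4\tau^2+\frac1k\sum_{j=1}^N\tau^2e^{4-2\lambda_j}\le\tau^2\Big(e^4+\sum_{\lambda\ge2}e^{5-\lambda}\Big).$$

*Lower bound.* Choose $\lambda$ attaining the maximum in the definition of $t$. Form $k$ disjoint groups, each consisting of $\lfloor e^\lambda\rfloor$ atoms with $\|\mathbf b_j\|_{(\lambda)}\ge t$. The quantity $\nu(\boldsymbol\xi)$ is at least the average of the $k$ group maxima of $|Z_j|$, a device borrowed from [14, 5]. It suffices to show that each group maximum has mean at least $ct$.

If $\lambda<10$, then $t\le\sqrt{10}$, and Khintchine's inequality gives $\mathbb E|Z_j|\ge c$. Suppose now that $\lambda\ge10$. Fix an atom $\mathbf b_j$ of the group and an admissible $\mathbf g$ with $\langle\mathbf b_j,\mathbf g\rangle\ge t$. Every atom $\mathbf b_i$ with $\|\mathbf b_i-\mathbf b_j\|_{(\lambda)}<t/2$ satisfies $\langle\mathbf b_i,\mathbf g\rangle\ge1/2$. For any set $S$ of at most $k$ such indices, (H) gives
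$$\tfrac14\operatorname{card}(S)\le\|(B^*\mathbf g)_S\|_2^2\le\tfrac32\lambda .$$
Since $k>6\lambda$ by (6), there are at most $6\lambda$ such indices altogether.

A maximal $(t/2)$-separated subset of the group, for the norm $\|\cdot\|_{(\lambda)}$, thus has at least $\lfloor e^\lambda\rfloor/(6\lambda)\ge e^{\lambda/2}$ elements. By Lemma 7(a), it is $t/(2\sqrt2)$-separated for $\|\cdot\|_{(\lambda/2)}$. We conclude by applying (12) and (13) with $\lambda/2$. $\square$

Talagrand's inequality [13, Corollary 4.10] implies that a convex $1$-Lipschitz function $F$ of independent variables with values in $[-1,1]$ satisfies
$$\Pr(|F-\mathbb EF|\ge t)\le Ce^{-ct^2},\qquad t>0.\tag{14}$$
We need the same bound for our unbounded variables.

**Lemma 9.** The bound (14) holds, with absolute constants, for convex $1$-Lipschitz functions of independent Weibull variables of variance one and exponent $2\le r\le\infty$.

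*Proof.* Let $r<\infty$, and write $\xi_i=\varepsilon_i|\xi_i|$ with independent signs. Up to a scaling factor close to one, $|\xi_i|$ has density proportional to $e^{-V}$ on $(0,\infty)$, where $V(t)=t^r-(r-1)\ln t$. We have
$$V''(t)=r(r-1)t^{r-2}+(r-1)t^{-2}\ge1 .$$
Products of such measures have Gaussian concentration for Lipschitz functions [13, Chapter 2]. Given the signs, $F$ therefore concentrates as in (14) around $G(\boldsymbol\varepsilon):=\mathbb E_{|\xi|}F\big((\varepsilon_i|\xi_i|)_i\big)$. The function $G$ is convex, and it is $1$-Lipschitz because $\mathbb E\xi_i^2=1$. It remains to apply (14) to $G$. $\square$

The last lemma collects two standard covering estimates.

**Lemma 10.** Let $A$ be $\kappa$-subgaussian. With constants depending only on $\kappa$:

(a) with probability at least $1-e^{-m}$, we have $\nu(X^*\mathbf u)\le C\sqrt L\|\mathbf u\|_2$ for all $\mathbf u\in\mathbb R^m$;

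(b) with probability at least $1-2e^{-cm}$, property (7) holds.

*Proof.* (a) The best constant in this inequality is $k^{-1/2}\max_S\|XB_S\|_{2\to2}$, where $S$ runs over the sets of size $k$. Take $\frac14$-nets of the unit spheres of $\mathbb R^m$ and of each $\mathbb R^S$. Then $\max_S\|XB_S\|_{2\to2}$ is at most twice the maximum of at most $9^{m+k}\binom Nk$ variables $\langle XB\mathbf z,\mathbf u\rangle$, each subgaussian with parameter $\kappa\sqrt{3/2}$. With the stated probability, it is at most $C\sqrt{m+k\ln(eN/k)}\le C'\sqrt{kL}$.

(b) Let $t:=\lfloor c's_*\rfloor\le k$, where $c'$ is so small that $t\ln(eN/t)$ is a small multiple of $m$. With the stated probability, $\frac12\|B\mathbf z\|_2^2\le\|AB\mathbf z\|_2^2\le\frac32\|B\mathbf z\|_2^2$ for all $t$-sparse $\mathbf z$, see [16] or [5, Subsection 3.3]. For these vectors, $\frac12\|\mathbf z\|_2\le\|\Phi\mathbf z\|_2\le\frac32\|\mathbf z\|_2$.

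Split an arbitrary $\mathbf z$ into blocks $T_0,T_1,\dots$ of $t$ entries, by decreasing modulus. Then $\sum_{i\ge1}\|\mathbf z_{T_i}\|_2\le\|\mathbf z\|_1/\sqrt t$, so
$$\|\mathbf z\|_2\le2\|\Phi\mathbf z_{T_0}\|_2+\frac{\|\mathbf z\|_1}{\sqrt t}\le2\|\Phi\mathbf z\|_2+\frac{4\|\mathbf z\|_1}{\sqrt t}.\qquad\square$$

### 3.3 Proof of the Two-Sided Quotient Property for Weibull Matrices

We now pass from the mean of $\nu(X^*\mathbf u)$ to a bound valid for all $\mathbf u$. A single net of the sphere produces deviations of order $\sqrt{m/k}\approx\sqrt{L/c_1}$. This is adequate when the mean is of order $\sqrt L$ in every direction, as in the embedding theorem of [15]. Here the mean may be of order one.

We therefore split $\mathbf u$ into a few large entries and a remainder, in the spirit of [14]. The large entries range over a small net. The remainder ranges over a large net, but (11) shows that its Euclidean norm is small compared with the mean. We state the result in a form that also serves in Section 4.

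**Proposition 11.** Let $A=X/\sqrt m$ be $\kappa$-subgaussian. Let $h$ be a norm on $\mathbb R^m$ and let $C_0\ge1$. Suppose that, for all nonzero $\mathbf u\in\mathbb R^m$, all $\mathbf g\in\mathbb R^n$ and all $t>0$,
$$\max\big\{\|\mathbf u\|_2,\ \sqrt L\,\sigma_{\lambda_*}(\mathbf u)_2\big\}\le C_0h(\mathbf u),\qquad h(\mathbf u)\le C_0\sqrt L\|\mathbf u\|_2,\tag{15}$$
$$\Pr\big(\nu(\mathbf g+X^*\mathbf u)\le h(\mathbf u)-t\|\mathbf u\|_2/\sqrt k\big)\le C_0e^{-t^2/C_0}.\tag{16}$$
If $c_1$ is large enough in terms of $C_0$ and $\kappa$, then with probability at least $1-4e^{-2s_*}$,
$$\nu(X^*\mathbf u)\ge h(\mathbf u)/4\qquad\text{for all }\mathbf u\in\mathbb R^m .$$
Suppose in addition that
$$\Pr\big(\nu(X^*\mathbf u)\ge h(\mathbf u)+t\|\mathbf u\|_2/\sqrt k\big)\le C_0e^{-t^2/C_0}.\tag{17}$$
Then, with the same probability, $h(\mathbf u)/4\le\nu(X^*\mathbf u)\le Ch(\mathbf u)$ for all $\mathbf u$, where $C$ depends only on $C_0$ and $\kappa$.

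*Proof.* In this proof, $c$ and $C$ depend only on $C_0$ and $\kappa$. After enlarging $C_0$, Lemma 10(a) shows that the event
$$\nu(X^*\mathbf u)\le C_0\sqrt L\|\mathbf u\|_2\qquad\text{for all }\mathbf u\tag{18}$$
fails with probability at most $e^{-m}\le e^{-2s_*}$.

Put $\eta:=1/(24C_0\sqrt L)$. For each $I\subseteq[m]$ of size $\lambda_*$, choose two Euclidean $\eta$-nets:

- $\mathcal U'_I$, in the ball of radius $C_0$ of $\mathbb R^I$, with at most $(1+48C_0^2\sqrt L)^{\lambda_*}$ points;
- $\mathcal U''_I$, in the ball of radius $C_0/\sqrt L$ of $\mathbb R^{\overline I}$, with at most $(1+48C_0^2)^m$ points.

By (6), there are at most $\exp(CL\ln m)\le e^{Cs_*}$ pairs $(I,\mathbf u')$ with $\mathbf u'\in\mathcal U'_I$. There are at most $e^{Cm}$ triples $(I,\mathbf u',\mathbf u'')$ with, in addition, $\mathbf u''\in\mathcal U''_I$. For all of them, we require
$$\nu(X^*\mathbf u')\ge h(\mathbf u')-\tfrac1{16},\tag{19}$$
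$$\nu(X^*(\mathbf u'+\mathbf u''))\ge h(\mathbf u'')-\tfrac1{16},\tag{20}$$
$$\nu(X^*(\mathbf u'+\mathbf u''))\ge\nu(X^*\mathbf u')-\tfrac1{16}.\tag{21}$$

By (16) with $\mathbf g=0$, inequality (19) fails for a given pair with probability at most $Ce^{-ck}$. When (17) is assumed, we include in this requirement the reverse bound $\nu(X^*\mathbf u')\le h(\mathbf u')+\frac1{16}$, at the same cost.

For (20) and (21), condition on the rows of $X$ indexed by $I$. This fixes $\mathbf g:=X^*\mathbf u'$ and does not change the law of $X^*\mathbf u''$. Since $\|\mathbf u''\|_2\le C_0/\sqrt L$, the bound (16) shows that (20) fails with probability at most $Ce^{-ckL}$.

Next, choose $\mathbf f\in\mathbb R^n$, depending only on $\mathbf g$, such that $\langle\mathbf f,\mathbf g\rangle=\nu(\mathbf g)$ and $\langle\mathbf f,\cdot\rangle\le\nu$. By (8), $\|\mathbf f\|_2\le\sqrt{3/(2k)}$. We have
$$\nu(\mathbf g+X^*\mathbf u'')\ge\nu(\mathbf g)+\langle\mathbf f,X^*\mathbf u''\rangle,$$
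and the last term is subgaussian with parameter $\kappa\|\mathbf f\|_2\|\mathbf u''\|_2\le C/\sqrt{kL}$. Hence (21) fails with probability at most $e^{-ckL}$.

Now $k\ge c_1s_*$ and $kL\ge c_1m$. For $c_1$ large, union bounds show that each of the three requirements fails somewhere with probability at most $e^{-2s_*}$.

Assume that (18)–(21) all hold, and let $h(\mathbf u)=1$. Let $I$ index $\lambda_*$ largest absolute entries of $\mathbf u$. By (15), there are $\mathbf u'\in\mathcal U'_I$ and $\mathbf u''\in\mathcal U''_I$ within distance $\eta$ of $\mathbf u_I$ and $\mathbf u_{\overline I}$, respectively. One of $h(\mathbf u_I)$ and $h(\mathbf u_{\overline I})$ is at least $\frac12$, so
$$\max\{h(\mathbf u'),h(\mathbf u'')\}\ge\tfrac12-\tfrac1{24}.$$
It follows that
$$\nu(X^*\mathbf u)\ge\nu(X^*(\mathbf u'+\mathbf u''))-\tfrac1{12}\ge\max\{h(\mathbf u'),h(\mathbf u'')\}-\tfrac18-\tfrac1{12}\ge\tfrac14 .$$
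Under (17), the bound $\|\mathbf u-\mathbf u'\|_2\le\eta+C_0/\sqrt L$ also gives
$$\nu(X^*\mathbf u)\le h(\mathbf u')+\tfrac1{16}+C_0\sqrt L\|\mathbf u-\mathbf u'\|_2\le1+\tfrac1{16}+2C_0\sqrt L\|\mathbf u-\mathbf u'\|_2\le2+2C_0^2.\qquad\square$$

*Proof of Theorem 1.* Take $h(\mathbf u):=\mathbb E\nu(X^*\mathbf u)$. Lemma 8 and (11) give (15) with an absolute constant.

By (8), the map $X\mapsto\nu(\mathbf g+X^*\mathbf u)$ is convex and Lipschitz with constant $\sqrt{3/(2k)}\|\mathbf u\|_2$ for the Frobenius norm. Its mean equals $h(\mathbf u)$ when $\mathbf g=0$. For general $\mathbf g$, its mean is at least $h(\mathbf u)$, because $X$ is symmetric and
$$2\nu(X^*\mathbf u)\le\nu(\mathbf g+X^*\mathbf u)+\nu(\mathbf g-X^*\mathbf u).\tag{22}$$
Lemma 9 thus gives (16) and (17) with an absolute constant.

We now fix $c_1$ as in Proposition 11, and then $c_2$. Proposition 11 and Lemma 8 yield (9) and (10), and Lemma 10(b) yields (7). The total failure probability is at most $4e^{-2s_*}+2e^{-cLs_*}\le e^{-s_*}$ for $c_2$ large. Proposition 6 gives (3) and (4).

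By (2) and (3), the bounds (1) hold with $D=C\sqrt L/\gamma_r(B)$. Conversely, suppose that (1) holds with some $D$. Apply it with $\mathbf x=0$, with $\mathbf e$ a coordinate vector, and with $p=1$ and $p=2$. Then (4) and the equality case in (2) give $2D\ge c\sqrt L/\gamma_r(B)$. $\square$

**Remark.** To verify (5), note that all atoms have $q$ nonzero entries, equal to $\pm q^{-1/2}$. Hence $\gamma_r(\mathbf u\otimes B)=\|\mathbf u\otimes\mathbf b_1\|_{(\lambda_*)}$. By averaging, the maximum defining this norm is attained at a vector $\mathbf w\otimes\mathbf b_1$. So $\mathbf u\mapsto\gamma_r(\mathbf u\otimes B)$ is the support function of
$$\big\{\mathbf w\in\mathbb R^m:\ \|\mathbf w\|_2\le\lambda_*^{1/2},\ \|\mathbf w\|_r\le\lambda_*^{1/r}q^{1/2-1/r}\big\}.$$
The noise norm is $\sqrt L$ times the gauge of this set, which gives (5).

**Remark.** The canonical basis has the largest noise norm of all. Indeed, Lemma 7(c) gives $\gamma_r(\mathbf u\otimes B)\ge\|\mathbf u\|_{(\lambda_*)}=\gamma_r(\mathbf u\otimes\mathrm{Id}_N)$, so that $\|\mathbf e\|_{B,r}\le\|\mathbf e\|_{\mathrm{Id}_N,r}$ for every $\mathbf e$.

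## 4 Robustness in the Euclidean Norm

We first relate $\gamma_r(B)$ to the spread of the atoms, which settles Theorem 2 for Weibull matrices. We then check the examples, and finally treat subgaussian matrices.

### 4.1 Sufficiency and Necessity of Spread Atoms

**Proposition 12.** Assume (H).

(a) If $B$ is $\theta$-spread, then $\sqrt L/\gamma_r(B)\le C\theta^{-3/2}$ for all $2\le r\le\infty$, where $C$ depends only on $c_1$.

(b) If $r>2$ and $\gamma_r(B)\ge\delta\sqrt{2L}$ for some $0<\delta\le1$, then $B$ is $\theta$-spread with $\theta=(\delta/2)^{2r/(r-2)}$. The exponent is understood to be $2$ when $r=\infty$.

*Proof.* (a) If $\theta L<2\ln(2ec_1)$, the claim follows from $\gamma_r(B)\ge1$. Otherwise, the integer $\lambda:=\lfloor\theta L/2\rfloor$ satisfies $\lambda\ge\max\{2,\theta L/4\}$ and
$$ke^\lambda\le2c_1s_*e^{\theta L/2}\le s_*e^{\theta L-1}\le s_*(N/m)^\theta .$$
By Lemma 7(b) with $q=\lfloor\theta L\rfloor$, at least $ke^\lambda$ atoms have $\|\mathbf b_j\|_{(\lambda)}\ge\theta\sqrt\lambda$. Hence $\gamma_r(B)\ge\theta^{3/2}\sqrt L/2$.

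(b) For some $\lambda\le2L$, at least $ke^\lambda$ atoms have $\|\mathbf b_j\|_{(\lambda)}\ge\delta\sqrt{2L}$. Lemma 7(a) forces $\lambda\ge2\delta^2L\ge\theta L$, so there are at least $s_*(N/m)^\theta$ such atoms.

Let $q:=\lfloor\theta L\rfloor$. For each of these atoms, apply Hölder's inequality to its $q$ largest absolute entries and the Cauchy–Schwarz inequality to the others. This gives
$$\delta\sqrt{2L}\le\lambda^{1/r}q^{1/2-1/r}+\sqrt\lambda\,\sigma_q(\mathbf b_j)_2\le\sqrt{2L}\,\big(\theta^{1/2-1/r}+\sigma_q(\mathbf b_j)_2\big).$$
Since $\theta^{1/2-1/r}=\delta/2$, we obtain $\sigma_q(\mathbf b_j)_2\ge\delta/2\ge\theta$. $\square$

Theorem 2(b) follows, since Theorem 1 gives $\gamma_r(B)\ge c\sqrt L/D$.

### 4.2 Redundant Dictionaries and Classical Bases

The proof of (i) adapts the row-by-row count used in [3] to show that restricted isometries cannot have very sparse columns.

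*Proof of Corollary 3.* (i) Call an entry of $B$ large if its square exceeds $1/(16L)$, and small otherwise. By (H), the squares of any $k$ entries in one row of $B$ sum to at most $3/2$. Since $k>24L$, each row has fewer than $k$ large entries, so their squares sum to at most $3/2$.

The squares of all large entries thus sum to at most $3n/2\le3N/4$, and those of the small entries sum to at least $N/4$. As the atoms have unit norm, there are at least $N/8$ atoms in which the squares of the small entries sum to $1/8$ or more.

Deleting $q\le L$ entries lowers such a sum by at most $1/16$. These atoms therefore satisfy $\sigma_q(\mathbf b_j)_2\ge1/4$. Finally, $N/8\ge s_*(N/m)^{1/4}$ once $N\ge16m$.

(ii) An atom with $\|\mathbf b_j\|_\infty^2\le1/(2L)$ satisfies $\sigma_q(\mathbf b_j)_2^2\ge1/2$ for $q\le L$. This applies to all cosine and Walsh–Hadamard atoms, whose squared entries are at most $2/N$.

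The Haar basis has $N/2^i$ wavelets whose nonzero entries equal $\pm2^{-i/2}$. Choosing $2L\le2^i<4L$ gives at least $N/(4L)\ge s_*(N/m)^{1/4}$ suitable atoms. $\square$

### 4.3 Proof of the Lower Quotient Property for Subgaussian Matrices

Lemma 9 is not available for arbitrary subgaussian variables. However, the lower quotient property only needs the one-sided bound (16), which can be obtained by truncation.

**Proposition 13.** Let $A$ be $\kappa$-subgaussian and assume (H). With probability at least $1-4e^{-2s_*}$, property (9) holds with $r=\infty$. The constants $c_1,c_2,C_2$ depend only on $\kappa$.

*Proof.* Choose $M$, depending only on $\kappa$, with $\mathbb E[\xi^21_{\{|\xi|\le M\}}]\ge1/2$. Then
$$\mu:=\mathbb E[|\xi|1_{\{|\xi|\le M\}}]\ge1/(2M).$$
Write $X=X'+X''$, where $X'$ keeps the entries of modulus at most $M$. We have $X'=\varepsilon\circ R$ entrywise, where $\varepsilon$ is a matrix of random signs and $R$ is an independent matrix with independent entries in $[0,M]$.

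Set $h(\mathbf u):=\mathbb E\nu(X'^*\mathbf u)$. Jensen's inequality and the contraction principle give
$$\mu\,\mathbb E\nu(\varepsilon^*\mathbf u)\le h(\mathbf u)\le M\,\mathbb E\nu(\varepsilon^*\mathbf u).$$
By Lemma 8, $h(\mathbf u)$ is equivalent to $\gamma_\infty(\mathbf u\otimes B)$. In particular, (15) follows from (11).

To verify (16), condition on $R$ and $X''$. The signs of the nonzero entries of $X'$ remain independent and symmetric. As a function of these signs, $\nu(\mathbf g+X^*\mathbf u)$ is convex and Lipschitz with constant $M\sqrt{3/(2k)}\|\mathbf u\|_2$. By the argument of (22), its conditional mean is at least
$$G(R):=\mathbb E_\varepsilon\,\nu\big((\varepsilon\circ R)^*\mathbf u\big).$$
The function $G$ is convex, is Lipschitz with constant $\sqrt{3/(2k)}\|\mathbf u\|_2$, and has mean $h(\mathbf u)$. Applying (14) first to the signs and then to $R$ gives (16), with $C_0$ depending only on $\kappa$. Proposition 11 now yields (9). $\square$

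*Proof of Theorem 2(a).* By Proposition 13 and Lemma 10(b), properties (7) and (9), with $r=\infty$, hold with probability at least $1-e^{-s_*}$. Proposition 6 gives (3) with the norm $\|\cdot\|_{B,\infty}$. By (2) and Proposition 12(a), this norm is at most $C\theta^{-3/2}\|\cdot\|_2$. $\square$

**Remark.** For real $A$ and $B$, the bounds (1) obtained above extend to complex $\mathbf x$ and $\mathbf e$, the setting of [5], after a change of constants. The proof of (7) applies to complex vectors, and the quantity $Q$ in Proposition 6 is bounded by treating the real and imaginary parts of $\mathbf e$ separately.
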